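# Low-Rank Kernel Learning with a Near-Optimal Number of Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the cost of learning a conical combination of rank-1 Nyström kernels when all $n$ training points are candidate landmarks. For every normalized kernel, accuracy $\epsilon$ is reached in time $\tilde O(nB/\epsilon)$ and memory $\tilde O(n)$, where $B$ bounds the $\ell_1$-norm of the optimal expansion. The learned kernel has rank $\tilde O(B/\sqrt\epsilon)$. Conversely, every algorithm needs $\Omega(n\min\{n,B/\epsilon\})$ kernel evaluations. The problem is a Lasso, whose optimal cost for general bounded designs grows as $1/\epsilon^2$, so positive semi-definiteness alone yields a quadratic saving. The method extends to Lipschitz losses. It also solves zero-sum games with a positive semi-definite payoff matrix in time $\tilde O(n/\epsilon)$, against $\tilde O(n/\epsilon^2)$ for the algorithm of Grigoriadis and Khachiyan.

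## 1. Introduction

Our aim is to find out how much of a Gram matrix must be computed in order to learn a kernel from its columns. Machart et al. (2011) proposed to fit a regression function together with a conical combination of rank-1 Nyström approximations, so as to adapt the kernel to the task without storing the Gram matrix. They found that much of the running time goes into columns whose weight stays at zero, and named the removal of this cost as their main next step. They also asked for convergence rates, sparsity guarantees and generalization bounds.

We make three contributions. Firstly, we optimize their objective over *all* $n$ columns to accuracy $\epsilon$ at the cost of computing $\tilde O(B/\epsilon)$ columns, with no assumption on the dimension, the spectrum or the conditioning (Theorem 2). This follows from a general result on saddle-point problems with a kernel matrix (Theorem 1). Secondly, we prove a matching lower bound (Theorem 3). Thirdly, we show that for every normalized kernel the procedure attains the fixed-design risk $\tilde O(n^{-2/3})$ in time $\tilde O(n^{5/3})$, with $\tilde O(n^{1/3})$ landmarks (Theorem 4). Ridge regression with a kernel chosen independently of the targets cannot guarantee better than $n^{-1/2}$.

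Table 1 lists the earlier first-order bounds known to us, which apply to any bounded matrix. For the Lasso with $n$ bounded columns and enough rows, $n/\epsilon^2$ entry queries are necessary up to logarithms (Chen & de Wolf, 2021), so our gain must come from positivity. Positivity has been used to speed up low-rank approximation and ridge regression (Musco & Woodruff, 2017; Bakshi et al., 2020). Lower bounds on kernel evaluations are known for Hilbert-norm regularization (Cesa-Bianchi et al., 2015; Fernandez et al., 2019). These results do not cover $\ell_1$ problems.

*Table 1. Running times for constant $B$, up to logarithms.*

| Method | Squared loss | Zero-sum game |
|---|---|---|
| Full gradients (Nesterov, 2005; Nemirovski, 2004) | $n^2/\sqrt\epsilon$ | $n^2/\epsilon$ |
| Variance reduction (Allen-Zhu, 2018; Carmon et al., 2019) | $n^2+n^{3/2}/\sqrt\epsilon$ | $n^2+n^{3/2}/\epsilon$ |
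| Sampling (Hazan & Koren, 2012; Grigoriadis & Khachiyan, 1995) | $n/\epsilon^2$ | $n/\epsilon^2$ |
| This paper (kernel matrices) | $n/\epsilon$ | $n/\epsilon$ |

Section 2 sets up the model. Section 3 gives the algorithm and its guarantees. Section 4 contains the lower bound, a refinement for smooth kernels and the statistical analysis.

## 2. Model

**Notation.** The kernel $k$ is positive semi-definite, with feature map $\phi$ and $k(x,x)=1$. Its Gram matrix on the inputs $x_1,\dots,x_n$ is $K$, with columns $c_1,\dots,c_n$. We write $\langle u,v\rangle_n=u^\top v/n$ and $\|v\|_n^2=\langle v,v\rangle_n$. The target vector $y$ is scaled so that $\|y\|_n\le1$. The simplex of $\mathbb R^d$ is $\Delta_d$.

Algorithms see the inputs only through entries of $K$. An entry, a random draw and a real operation (including $\exp$ and $\log$) each cost one unit. The symbol $\tilde O$ hides powers of logarithms of the problem size, of $B/\epsilon$ and of the inverse failure probability.

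### 2.1. Combinations of Rank-1 Kernels

Given $\lambda,\nu>0$, Machart et al. (2011) minimize over $\mu\ge0$

$$F(\mu):=y^\top\Big(\mathrm{Id}+\tfrac1\lambda\tilde K(\mu)\Big)^{-1}y+\nu\sum_m\mu_m,\qquad \tilde K(\mu):=\sum_m\mu_mc_mc_m^\top. \tag{1}$$

They let $m$ range over a preselected subset, whereas we allow all $n$ indices. Since $F(0)\le n$, accuracy $\epsilon$ will mean an error $n\epsilon$ on $F$. Put $\tau:=\sqrt{\lambda\nu}/n$ and

$$P(w):=\|y-Kw\|_n^2+2\tau\|w\|_1,\qquad P_B^*:=\min_{\|w\|_1\le B}P(w). \tag{2}$$

The vector $w$ represents the regression function $\sum_mw_mk(x_m,\cdot)$. The following link is classical (Grandvalet, 1998).

**Proposition 1.** *We have $\min F=n\min P$, and $F(\sqrt{\lambda/\nu}\,|w|)\le nP(w)$ for every $w$.*

*Proof.* The formula for the optimal value of ridge regression gives

$$F(\mu)=\min_w\Big\{\|y-Kw\|_2^2+\sum_m\big(\lambda w_m^2/\mu_m+\nu\mu_m\big)\Big\},$$

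where $w_m=0$ is imposed if $\mu_m=0$. The $m$th summand is at least $2\sqrt{\lambda\nu}\,|w_m|$, with equality when $\mu_m=\sqrt{\lambda/\nu}\,|w_m|$. ∎

### 2.2. A Saddle-Point Problem

Let $G$ be a positive semi-definite matrix of order $N\ge2$ with diagonal entries at most $1$, whose entries are evaluated on demand. Let $A$ be any $n_1\times n_2$ submatrix of $G$. We shall solve

$$\min_{p\in\Delta_{n_2}}\ \max_{r\in\mathcal R}\ \ r^\top Ap+\psi_1(p)-\psi_2(r), \tag{3}$$

where $\psi_1$ is affine and one of the following holds.

1. $\mathcal R=\Delta_{n_1}$ and $\psi_2$ is affine.
2. $\mathcal R$ is closed and convex, with $0\in\mathcal R\subseteq\{r:n_1\|r\|_2^2\le1\}$. The function $\psi_2$ is closed, convex and proper on $\mathcal R$, and its Euclidean proximal maps over $\mathcal R$ cost $O(n_1)$.

Let $Z:=\Delta_{n_2}\times\mathcal R$. For $z=(p,r)$, define

$$Jz:=(A^\top r,-Ap),\qquad \psi(z):=\psi_1(p)+\psi_2(r),\qquad \|z\|^2:=\|p\|_1^2+\|r\|_1^2 .$$

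The dual norm is given by $\|(g,g')\|_*^2=\|g\|_\infty^2+\|g'\|_\infty^2$. Because $\langle Jz,z\rangle=0$, the duality gap of (3) at $z$ is

$$\operatorname{gap}(z)=\sup_{u\in Z}\big\{\langle Jz,z-u\rangle+\psi(z)-\psi(u)\big\},$$

and the expression in braces is convex in $z$.

Let $D$ be the sum of two Bregman divergences: Kullback–Leibler on each simplex factor, and $\frac{n_1}2\|r-r'\|_2^2$ on $\mathcal R$ in case 2. Let $z_0$ be uniform on each simplex factor, with $r=0$ in case 2. Pinsker's inequality, Cauchy–Schwarz and $|A_{ij}|\le1$ give, for $u,z\in Z$ and all $v$,

$$D(u,z)\ge\tfrac12\|u-z\|^2,\qquad D(u,z_0)\le\Lambda:=2\ln N,\qquad \|z\|^2\le2,\qquad \|Jv\|_*\le\|v\|. \tag{4}$$

## 3. Solving the Problem

We first approximate one product with $G$ to relative accuracy $1/b$ at the cost of about $b$ columns. We then show that solving (3) to accuracy $\epsilon$ costs, up to logarithms, no more than one product at accuracy $\epsilon$.

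### 3.1. Thinned Products

Sampling $b$ columns independently gives an error of order $b^{-1/2}$. For kernels, discrepancy methods give about $b^{-1}$ (Phillips & Tai, 2020; Dwivedi & Mackey, 2024; Carrell et al., 2025). Algorithm 1 is the Compress scheme of Shetty et al. (2022), run with the self-balancing walk of Alweiss et al. (2021). The construction and the moment calculation are due to these authors. We include a proof because we need exact unbiasedness and an unconditional second moment.

Write $G_{ij}=\langle\varphi_i,\varphi_j\rangle$ with $\|\varphi_i\|\le1$. Set $\theta:=8\ln(2N)$ and $\kappa:=7\ln^{3/2}(2N)$.

> **Algorithm 1.** $\mathrm{Thin}(h)$, for a probability vector $v$. It returns $2^h$ indices.
>
> 1. If $h=0$, return one index drawn from $v$.
> 2. Otherwise, concatenate four independent outputs of $\mathrm{Thin}(h-1)$ and split the list into pairs $(i_l,j_l)$, $l\le2^h$. Put $f_l:=(\varphi_{i_l}-\varphi_{j_l})/2$ and $S_0:=0$.
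> 3. For $l=1,\dots,2^h$, draw a sign $\sigma_l$ whose mean is $-\langle S_{l-1},f_l\rangle/\theta$ clipped to $[-1,1]$. Set $S_l:=S_{l-1}+\sigma_lf_l$. Keep $i_l$ if $\sigma_l=1$, and $j_l$ otherwise.

The vectors $S_l$ are never formed, since $\langle S_{l-1},f_l\rangle$ is a combination of $O(l)$ entries of $G$.

**Proposition 2.** *Let $v\in\mathbb R^N$ and $b=2^s$. In time $O(Nb\log N)$ and memory $O(N)$, one can compute a random vector $\hat v$, together with $G\hat v$, such that:*

*(a) $\hat v$ has at most $b$ non-zero entries, each with the sign of the same entry of $v$, and $\|\hat v\|_1=\|v\|_1$;*

*(b) $\mathbb E\hat v=v$;*

*(c) $\mathbb E\|G(\hat v-v)\|_\infty^2\le\kappa^2\|v\|_1^2/b^2$.*

*Proof.* If $b>N$ or $v=0$, take $\hat v=v$. Otherwise, rescale $v$ and absorb its signs into the $\varphi_j$, so that $v$ is a probability vector. Let $\hat v$ be the empirical distribution of the output of $\mathrm{Thin}(s)$. This gives (a).

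There are $4^{s-h}$ calls at height $h$. Each costs $O(4^h)$ if $h\ge1$, and $O(\log N)$ if $h=0$ after $O(N)$ preprocessing. The total is $O(N+b^2\log N)$, and $G\hat v$ costs $O(Nb)$. A depth-first execution uses memory $O(N)$.

Clipping is an odd function. Given the input of a call, the law of its sign sequence is therefore invariant under a global sign change. Each member of a pair is thus kept with probability $1/2$, and (b) follows by induction.

For (c), fix the input of one call. Define an auxiliary walk $\tilde S$ by the same rule, except that when $|\langle\tilde S_{l-1},f_l\rangle|>\theta$ the coefficient of $f_l$ is the number $-\langle\tilde S_{l-1},f_l\rangle/\theta$. Couple the two walks so that they agree until this first happens. In all cases,

$$\tilde S_l=\tilde S_{l-1}-\theta^{-1}\langle\tilde S_{l-1},f_l\rangle f_l+\varepsilon_lf_l,$$

where, given the past, $\varepsilon_l$ is centered and lies in an interval of length $2$. We claim that $\mathbb E\exp\langle e,\tilde S_l\rangle\le\exp(\theta\|e\|^2/2)$ for every vector $e$. Indeed, by Hoeffding's lemma and induction,

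$$\ln\mathbb E\exp\langle e,\tilde S_l\rangle\le\tfrac12\langle e,f_l\rangle^2+\tfrac\theta2\big\|e-\theta^{-1}\langle e,f_l\rangle f_l\big\|^2\le\tfrac\theta2\|e\|^2,$$

because $\|f_l\|^2\le1\le\theta$. In particular, a given step exceeds the threshold with probability at most $2e^{-\theta/2}$.

A call at height $h$ shifts the mean feature vector of its list by $2^{-h}S_{2^h}$. Hence $X:=\sum_j(\hat v_j-v_j)\varphi_j$ satisfies

$$X=4^{-s}\sum_{\text{initial draws }j}\Big(\varphi_j-\sum_iv_i\varphi_i\Big)+\sum_{h=1}^s\ \sum_{\text{calls at height }h}4^{h-s}\,2^{-h}S_{2^h}.$$

Let $\tilde X$ be the same sum with each $S$ replaced by $\tilde S$, every auxiliary walk being run on the actual input of its call. Conditioning on the calls in order of completion shows that each $\langle\varphi_i,\tilde X\rangle$ is sub-Gaussian with variance proxy

$$4^{-s}+\sum_{h=1}^s4^{s-h}\,4^{2(h-s)}\,4^{-h}\,\theta=(1+s\theta)/b^2 .$$

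The walks make at most $b^2$ steps in all. So $\Pr(X\ne\tilde X)\le2b^2e^{-\theta/2}\le1/(8b^2)$, using $b\le N$. Since $|\langle\varphi_i,X\rangle|\le2$, Lemma 2 (Appendix) gives

$$\mathbb E\max_i\langle\varphi_i,X\rangle^2\le\frac{2(1+s\theta)(1+\ln 2N)+1/2}{b^2}\le\frac{\kappa^2}{b^2}.\qquad∎$$

For $b\ge1$ and $v=(p,r)$, define $\hat J_b(v):=J(\hat p,\hat r)$. Here both components are padded with zeros and thinned to the smallest power of two that is at least $\kappa b$. As $A$ and $A^\top$ are both submatrices of $G$,

$$\mathbb E\hat J_b(v)=Jv,\qquad \mathbb E\|\hat J_b(v)-Jv\|_*^2\le\|v\|^2/b^2, \tag{5}$$

and one call costs $O(Nb\log^{5/2}N)$.

### 3.2. A Multiscale Stochastic Descent

Thinning alone does not give our bound. Used within stochastic mirror-prox (Juditsky et al., 2011), it gives an error of about $1/T+1/(b\sqrt T)$ after $T$ steps, which amounts to $\epsilon^{-3/2}$ columns. We need about $1/\epsilon$ steps at a polylogarithmic average number of columns per step.

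To achieve this, we split the gradient into one increment per time scale. The increment at scale $2^\ell$ is computed to relative accuracy $2^{-\ell}$ and reused for $2^\ell$ steps. Reuse makes its error correlated with the iterates. A proximal term of weight $2^{-\ell}$ at the same scale pays for this correlation.

Several ingredients have precedents. Carmon et al. (2019) sample from differences, and Alacaoglu & Malitsky (2022) use an averaged anchor at one time scale. Nested reference points appear in Zhou et al. (2020) and Carmon et al. (2024), and multiple proximal centers in Karmarkar et al. (2026). The extrapolation term is that of Malitsky & Tam (2020).

Let $T=2^L$. For each level $\ell=0,\dots,L$, partition $\{1,\dots,T\}$ into consecutive intervals of length $2^\ell$. These intervals form a binary tree, and $I'$ denotes the parent of $I$. Each interval has an *anchor* $a_I\in Z$. The first interval of each level has anchor $z_0$, and the interval $I^+$ that follows $I$ on its level has

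$$a_{I^+}:=\operatorname*{argmin}_{z\in Z}\sum_{t\in I}D(z,z_t). \tag{6}$$

This is a normalized geometric mean on a simplex factor and an arithmetic mean on a Euclidean one. In particular, $a_{\{t\}}=z_{t-1}$. Put $d_I:=a_I-a_{I'}$, with $d_I:=z_0$ at the root.

> **Algorithm 2.** Multiscale thinned descent.
>
> Set $\eta:=1/18$ and $z_{-1}:=z_0$. For $t=1,\dots,T$:
>
> 1. For each interval $I$ that starts at $t$, compute $a_I$ and draw $\gamma_I:=\hat J_{|I|}(d_I)$.
> 2. Draw $\gamma'_t:=\hat J_1(z_{t-1}-z_{t-2})$ and set $g_t:=\gamma'_t+\sum_{I\ni t}\gamma_I$.
> 3. Set $z_t:=\operatorname*{argmin}_{z\in Z}\big\{\eta\langle g_t,z\rangle+\eta\psi(z)+\sum_{I\ni t}|I|^{-1}D(z,a_I)\big\}$.
>
> Return $\bar z:=\frac1T\sum_tz_t$. All draws use fresh randomness.

**Theorem 1 (Convergence).** *Algorithm 2 satisfies*

$$\mathbb E\operatorname{gap}(\bar z)\le\frac{(18L+19)\Lambda+6}{T}.$$

*It uses time $O(NT(L+1)\log^{5/2}N)$ and memory $O(N(L+1))$. Hence an expected gap $\epsilon\le1$ is reached in time $\tilde O(N/\epsilon)$ and memory $\tilde O(N)$.*

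*Proof.* The lengths of the intervals add up to $T(L+1)$, which bounds the cost of the products. The minimization in each iteration is a multiplicative update on each simplex factor and a proximal map otherwise. It costs $O(N(L+1))$ and keeps simplex coordinates positive. Each level stores one anchor, one estimate and one running sum for (6). This proves the claims on time and memory.

For the gap, put $s_t:=z_t-z_{t-1}$, so that $s_0=0$, and define

$$V_I:=\frac1{|I|}\sum_{t\in I}\|z_t-a_I\|^2,\qquad V:=\sum_IV_I .$$

Level $0$ alone gives $\sum_t\|s_t\|^2\le V$. Below, $u$ is any point of $Z$ with $\psi(u)<\infty$.

*Step 1: the proximal terms.* By Lemma 1 (Appendix),

$$\eta\big[\langle g_t,z_t-u\rangle+\psi(z_t)-\psi(u)\big]\le\sum_{I\ni t}\frac{D(u,a_I)-D(u,z_t)-D(z_t,a_I)}{|I|}.$$

The same lemma applied to (6) gives $D(u,a_{I^+})\le|I|^{-1}\sum_{t\in I}D(u,z_t)$. When we sum over $t$, the terms containing $u$ therefore telescope on each level. By (4),

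$$\sum_t\big[\langle g_t,z_t-u\rangle+\psi(z_t)-\psi(u)\big]\le18(L+1)\Lambda-9V. \tag{7}$$

*Step 2: the size of the errors.* Let $\xi_I:=|I|(\gamma_I-Jd_I)$ and $\zeta_t:=\gamma'_t-Js_{t-1}$. Since $\sum_{I\ni t}d_I=z_{t-1}$,

$$Jz_t-g_t=J(s_t-s_{t-1})-\zeta_t-\sum_{I\ni t}\frac{\xi_I}{|I|}. \tag{8}$$

By (5), given all earlier draws, $\xi_I$ and $\zeta_t$ are centered. Their squared dual norms have conditional means at most $\|d_I\|^2$ and $\|s_{t-1}\|^2$.

If $I$ is not the root, then $\|d_I\|^2\le2\|z_t-a_I\|^2+2\|z_t-a_{I'}\|^2$ for each $t\in I$. Averaging over $t$, the two children $I_1,I_2$ of an interval $I'$ satisfy

$$\|d_{I_1}\|^2+\|d_{I_2}\|^2\le2V_{I_1}+2V_{I_2}+4V_{I'} .$$

Thus $\sum_I\|d_I\|^2\le2+6V$. It follows that $W:=\sum_I\|\xi_I\|_*^2+\sum_t\|\zeta_t\|_*^2$ satisfies

$$\mathbb EW\le2+7\,\mathbb EV. \tag{9}$$

*Step 3: the extrapolation.* Summation by parts and (4) give

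$$\begin{aligned}\sum_t\langle J(s_t-s_{t-1}),z_t-u\rangle&=\langle Js_T,z_T-u\rangle-\sum_t\langle Js_{t-1},s_t\rangle\\&\le\tfrac12\|z_T-u\|^2+\sum_t\|s_t\|^2\le4+V.\end{aligned} \tag{10}$$

*Step 4: the effect of the errors.* List all the $\xi_I$ and $\zeta_t$ as $\chi_1,\chi_2,\dots$, in the order in which they are drawn. Attach two points to each:

- if $\chi_j=\xi_I$, let $\alpha_j:=a_I$ and $\beta_j:=|I|^{-1}\sum_{t\in I}z_t$;
- if $\chi_j=\zeta_t$, let $\alpha_j:=z_{t-1}$ and $\beta_j:=z_t$.

The point $\alpha_j$ is known before $\chi_j$ is drawn. By convexity, $\sum_j\|\alpha_j-\beta_j\|^2\le2V$. The last two terms of (8), paired with $z_t-u$ and summed over $t$, equal $\sum_j\langle\chi_j,u-\beta_j\rangle$.

To treat all $u$ at once we use an auxiliary sequence, as in Juditsky et al. (2011). Let $u_1:=z_0$ and $u_{j+1}:=\operatorname{argmin}_{z\in Z}\{D(z,u_j)-\langle\chi_j,z\rangle\}$. Lemma 1, (4) and Young's inequality give

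$$\langle\chi_j,u-u_j\rangle\le D(u,u_j)-D(u,u_{j+1})+\tfrac12\|\chi_j\|_*^2 .$$

The sum $\mathcal M:=\sum_j\langle\chi_j,u_j-\alpha_j\rangle$ does not depend on $u$. It has mean zero, because $u_j$ and $\alpha_j$ are known before $\chi_j$ is drawn. Lastly, $\sum_j\langle\chi_j,\alpha_j-\beta_j\rangle\le W/2+V$. Adding these three parts,

$$\sum_j\langle\chi_j,u-\beta_j\rangle\le\Lambda+W+V+\mathcal M. \tag{11}$$

*Step 5: conclusion.* Add (7), (10) and (11), use (8) and convexity, and take the supremum over $u$:

$$T\operatorname{gap}(\bar z)\le(18L+19)\Lambda+4+W-7V+\mathcal M .$$

Taking expectations and applying (9) completes the proof. ∎

### 3.3. The Learning Procedure

**Theorem 2 (Kernel learning).** *Let $B\ge1$ and $\epsilon,\delta\in(0,1)$. In time $\tilde O(nB/\epsilon)$ and memory $\tilde O(n)$, one can compute $\hat w$ with $\|\hat w\|_1\le B$ and $m_0=O(B\epsilon^{-1/2}\log^{3/2}n)$ non-zero entries such that, with probability at least $1-\delta$,*

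$$P(\hat w)\le P_B^*+\epsilon .$$

*Suppose that $P$ has a minimizer of $\ell_1$-norm at most $B$. On the same event, $\hat\mu:=\sqrt{\lambda/\nu}\,|\hat w|$ then satisfies $F(\hat\mu)\le\min F+n\epsilon$, and $\tilde K(\hat\mu)$ has rank at most $m_0$.*

The supposition always holds for $B\ge1/(2\tau)$, since $P(0)\le1$.

*Proof.* Let $G$ be the Gram matrix of the $N=2n+1$ vectors $\pm\phi(x_i)$ and $0$, and let $A:=[K,-K,0]$. For $p=(p^+,p^-,p_0)\in\Delta_{2n+1}$, put $w(p):=B(p^+-p^-)$. Then $Kw(p)=BAp$ and $\|w(p)\|_1\le B(1-p_0)$. Every $w$ with $\|w\|_1\le B$ has such a representation with equality.

Let $\mathcal R:=\{r:n\|r\|_2^2\le1\}$ and

$$H(v):=\max_{r\in\mathcal R}\big\{4r^\top(v-y)-4n\|r\|_2^2\big\}.$$

With $e=\|v-y\|_n$, we have $H(v)=e^2$ if $e\le2$, and $H(v)=4e-4$ otherwise. So $H(v)\le e^2$, with equality whenever $H(v)\le4$.

Minimizing $H(BAp)+2\tau B(1-p_0)$ is, after division by $4B$, problem (3) with

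$$\psi_1(p)=\tfrac\tau2(1-p_0),\qquad \psi_2(r)=\big(r^\top y+n\|r\|_2^2\big)/B .$$

The proximal map of $\psi_2$ is a projection onto a ball. Run Algorithm 2 to an expected gap of $\epsilon/(32B)$. With probability at least $1/2$ the gap is at most $\epsilon/(16B)$. In that case $\bar w:=w(\bar p)$ satisfies

$$H(K\bar w)+2\tau\|\bar w\|_1\le P_B^*+\epsilon/4<4,$$

and therefore $P(\bar w)\le P_B^*+\epsilon/4$.

Now thin $\bar w$ to $\hat w$, taking for $b$ the smallest power of two with $b\ge2\kappa B/\sqrt\epsilon$. Thinning preserves the $\ell_1$-norm and is unbiased, so

$$\mathbb E[P(\hat w)\mid\bar w]=P(\bar w)+\mathbb E\big[\|K(\hat w-\bar w)\|_n^2\mid\bar w\big]\le P(\bar w)+\epsilon/4 .$$

Apply Markov's inequality to $P(\hat w)-P_B^*\ge0$. One run then succeeds with probability at least $1/4$. The value $P(\hat w)$ can be computed exactly in time $O(nb)$, so we keep the best of $\lceil4\ln(1/\delta)\rceil$ independent runs. Proposition 1 gives the statement on $\hat\mu$. ∎

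For a kernel with $0<k(x,x)\le1$, Machart et al. divide $c_m$ by $\sqrt{k(x_m,x_m)}$. The proof covers this case if $G$ is taken to be the Gram matrix of $0$, the $\phi(x_i)$ and the $\pm\phi(x_m)/\|\phi(x_m)\|$.

The running time does not rely on smoothness of the loss.

**Corollary 1.** *Let $B\ge1$ and $\epsilon\in(0,1)$.*

*(a) For $A$ as in Section 2.2, one can compute in time $\tilde O(N/\epsilon)$ mixed strategies $p,r$ with $\mathbb E[\max_i(Ap)_i-\min_j(A^\top r)_j]\le\epsilon$.*

*(b) Let $\mathcal L(v)$ be $\|v-y\|_\infty$, or $\frac1n\sum_i\ell_i(v_i)$ with convex $1$-Lipschitz functions $\ell_i$ whose proximal maps cost $O(1)$. Then $\mathcal L(Kw)+2\tau\|w\|_1$ can be minimized over $\|w\|_1\le B$ to expected error $\epsilon$ in time $\tilde O(nB/\epsilon)$ and memory $\tilde O(n)$. The output has $\tilde O(B/\epsilon)$ non-zero entries.*

*Proof.* Part (a) is Theorem 1 with $\psi=0$. For (b), parametrize $w$ as above and divide the objective by $B$. The uniform loss is case 1 of (3), with the rows of $A$ and $-A$. The averaged loss is case 2, because

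$$\mathcal L(v)=\max_{\|r\|_\infty\le1/n}\Big\{r^\top v-\frac1n\sum_i\ell_i^*(nr_i)\Big\},$$

and Moreau's identity provides the proximal maps of the conjugates $\ell_i^*$. Solve to expected error $\epsilon/2$. Both losses are $1$-Lipschitz for $\|\cdot\|_\infty$, so thinning to size $b\ge2\kappa B/\epsilon$ adds at most $\epsilon/2$ in expectation. ∎

Part (b) includes the $\ell_1$ support vector machine, least absolute deviations and quantile regression.

## 4. Analysis

### 4.1. Optimality of the Complexity

Reading all of $K$ takes $n^2$ evaluations. With Theorem 2, the next result therefore shows that the complexity of (1) is $n\min\{n,B/\epsilon\}$ kernel evaluations, up to logarithms. Hidden block structures were used for other kernel problems by Cesa-Bianchi et al. (2015) and Fernandez et al. (2019).

**Theorem 3 (Lower bound).** *Let $100\le B\le n/500$ and $0<\epsilon\le10^{-6}$. There are $y\in\{0,1\}^n$ and $\lambda,\nu>0$ with the following property. Suppose that a randomized algorithm reads at most $Q$ entries of $K$ and returns $\mu\ge0$. Suppose that $F(\mu)\le\min F+n\epsilon$ with probability at least $2/3$, for every unit-diagonal $K\succeq0$ for which $P$ has a minimizer of $\ell_1$-norm at most $B$. Then*

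$$Q\ge c\,n\min\{n,B/\epsilon\}$$

*for an absolute constant $c>0$.*

The output $\mu$ may be dense. By Proposition 1, the bound also holds for algorithms that return $w$.

*Proof.* Set

$$q:=\Big\lfloor\min\Big\{\frac n4,\frac B{1536\,\epsilon}\Big\}\Big\rfloor,\qquad h:=\Big\lfloor\frac n{4q}\Big\rfloor,\qquad\lambda:=1,\qquad\nu:=h^2 .$$

Then $q\ge100B$ and $n\le8qh$, so that $n\epsilon\le hB/192$.

*The instance.* Take orthonormal vectors $e_g,e'_g$ for $g=1,\dots,q$. Group $g$ contains $h$ points with feature vector $e_g$ and $h$ points with feature vector $e'_g$, all with target $1$. These points are known to the algorithm.

The other $n'\ge n/2$ points are *candidates*, with target $0$. Each is placed in an independent uniform group $g$. Independently, it is *good* with probability $\rho:=B/(2n')\le B/n$, and *bad* otherwise. Its feature vector is $(e_g+e'_g)/\sqrt2$ if it is good and $(e_g-e'_g)/\sqrt2$ if it is bad.

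The matrix $K$ is block diagonal. So $F$ and $nP$ are sums over groups of non-negative convex terms, each equal to $2h$ at the origin. The product $y^\top c_m$ is $h$ for a known point, $\sqrt2h$ for a good candidate and $0$ for a bad one. In these three cases,

$$\frac{\partial F}{\partial\mu_m}(0)=\nu-(y^\top c_m)^2\quad\text{equals}\quad0,\quad-h^2,\quad+h^2. \tag{12}$$

*The optimum.* Let $\mathcal E$ be the event that there are between $B/4$ and $B$ good candidates, and that at most $B/8$ of them share a group with another good candidate. The expected number that share a group is at most $B^2/(4q)$. Chernoff's and Markov's inequalities give

$$\Pr(\mathcal E)\ge1-e^{-B/16}-e^{-B/6}-2B/q\ge0.97 .$$

The penalty in $nP$ is $2h\|w\|_1$. In a group with no good candidate, $|y^\top c_m|\le h$ for all $m$, so zero weights are optimal. In any other group, comparison with the origin shows that optimal weights have $\ell_1$-norm at most $1$. On $\mathcal E$, the function $P$ thus has a minimizer of norm at most $B$.

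In a group with exactly one good candidate, giving it weight $t=1/5$ lowers $nP$ by

$$2h(\sqrt2-1)t-(h+1)t^2\ge h/12 .$$

On $\mathcal E$ there are at least $B/8$ such groups, so $F(0)-\min F\ge hB/96$. Consequently, with probability at least $0.97\cdot\frac23>0.64$,

$$F(0)-F(\mu)\ge hB/192. \tag{13}$$

*What the queries reveal.* Diagonal queries are useless. We answer the others with extra information. A query on two points of different groups is reported as a miss. A query on two points of the same group *exposes* both, meaning that their groups and types are announced. A candidate is also exposed as soon as it has taken part in $\lceil q/2\rceil$ queries. These answers determine the requested entries.

Consider a query involving an unexposed candidate. Condition on the transcript and on the groups of all other points. The candidate's group is then uniform among those containing none of its earlier partners, and there are at least $q/2$ of these. The query therefore finds a common group with probability at most $2/q$.

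Such queries expose at most $4Q/q$ candidates in expectation, and the counting rule exposes at most $4Q/q$ more. Types affect the transcript only upon exposure, so they may be drawn at that moment. The number $X$ of exposed good candidates thus satisfies

$$\mathbb EX\le8\rho Q/q\le8BQ/(nq). \tag{14}$$

*Conclusion.* Let $U$ be the set of unexposed candidates whose group has no exposed good candidate. A group with an exposed good candidate contributes at most $2h$ to $F(0)-F(\mu)$. For the other groups we use convexity and (12), which gives

$$F(0)-F(\mu)\le2hX+h^2\sum_{j\in U}\mu_j\big(2\cdot\mathbf 1\{j\text{ is good}\}-1\big).$$

Condition on the transcript, the algorithm's random choices and all groups. Then $U$ and $\mu$ are fixed, and each $j\in U$ is still good with probability $\rho$. By Markov's inequality, the last sum is positive with probability at most $2\rho\le0.004$.

With (13), this shows that $X\ge B/384$ with probability more than $1/2$. Comparing with (14) gives $Q\ge nq/6144$. ∎

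### 4.2. Smooth Kernels

The lower bound concerns the worst kernel. When a good Nyström approximation is available, the two savings multiply.

**Proposition 3.** *Let $G_0$ be the Nyström approximation of $G$ built from $M\ge1$ given columns. Suppose that the diagonal entries of $G-G_0$ are at most $\varrho>0$. If only kernel evaluations are counted, (3) can be solved to expected gap $\epsilon$ at cost $\tilde O(N(M+\varrho/\epsilon))$.*

*Proof.* The matrix $(G-G_0)/\varrho$ is positive semi-definite with diagonal at most $1$. Once the $M$ columns are known, each of its entries costs one evaluation. Divide (3) by $\varrho$ and split its skew operator as $J_0+J$, where $J_0$ comes from $G_0/\varrho$ and is known.

Run Algorithm 2 for $J$, with $g_t+J_0z_t$ in place of $g_t$ in the minimization. This makes $z_t$ a fixed point of a continuous map of $Z$ into itself. One exists by Brouwer's theorem, and no further evaluation is needed to determine it. The left side of (7) gains the term $\sum_t\langle J_0z_t,z_t-u\rangle$, while (8)–(11) are unchanged. The bound of Theorem 1 thus holds for the gap of $J_0+J$, and we apply it with accuracy $\min\{1,\epsilon/\varrho\}$. ∎

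### 4.3. Prediction Error

We now fix the inputs and suppose that $y=f+\xi$, where $f\in\mathbb R^n$ is arbitrary and $\xi\sim\mathcal N(0,\sigma^2\mathrm{Id})$. The next proof applies the projection argument of Dalalyan et al. (2017) to the leading eigenvectors of $K$. It does not use the scaling of $y$.

**Theorem 4.** *With probability at least $1-\delta$, every $\hat w$ with $\|\hat w\|_1\le B$ and $P(\hat w)\le P_B^*+\epsilon$ satisfies*

$$\|K\hat w-f\|_n^2-\min_{\|w\|_1\le B}\|Kw-f\|_n^2\le16\Big(\frac{\sigma^2B\sqrt{2\ln(4n/\delta)}}n\Big)^{2/3}+\frac{12\sigma^2\ln(2/\delta)}n+4\tau B+2\epsilon .$$

*Proof.* Let $R$ be the left side, let $w^\circ$ attain the minimum, and put $v:=K(\hat w-w^\circ)$. Since $Kw^\circ$ is the projection of $f$ onto a convex set containing $K\hat w$, we have $\|v\|_n^2\le R$. The inequality $P(\hat w)\le P(w^\circ)+\epsilon$ gives $R\le2\langle\xi,v\rangle_n+2\tau B+\epsilon$.

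For an integer $d\ge1$, let $\Pi$ project onto the $\min\{d-1,n\}$ leading eigenvectors of $K$. Using $2\langle\Pi\xi,v\rangle_n\le2\|\Pi\xi\|_n^2+R/2$, we get

$$R\le4\|\Pi\xi\|_n^2+8B\max_m|\langle\xi,(\mathrm{Id}-\Pi)c_m\rangle_n|+4\tau B+2\epsilon .$$

As $\operatorname{tr}K=n$, the remaining eigenvalues are at most $n/d$. Hence $K(\mathrm{Id}-\Pi)K\preceq(n/d)K$, and the diagonal entries give $\|(\mathrm{Id}-\Pi)c_m\|_2^2\le n/d$. By Lemma 2, with probability at least $1-\delta$,

$$\|\Pi\xi\|_n^2\le\frac{\sigma^2\big(2(d-1)+3\ln(2/\delta)\big)}n,\qquad\max_m|\langle\xi,(\mathrm{Id}-\Pi)c_m\rangle_n|\le\sigma\sqrt{\frac{2\ln(4n/\delta)}{nd}} .$$

It remains to choose $d=\lceil(B\sqrt{2n\ln(4n/\delta)}/\sigma)^{2/3}\rceil$. ∎

Fix $B$ and $\sigma$, and take $\tau\le\epsilon=n^{-2/3}$. Theorems 2 and 4 give an excess risk $\tilde O(n^{-2/3})$ in time $\tilde O(n^{5/3})$ and memory $\tilde O(n)$, with $\tilde O(n^{1/3})$ landmarks. At this accuracy, each earlier bound in Table 1 is at least $n^2$.

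A classical example (Donoho & Johnstone, 1994) shows that the risk and rank exponents are the best possible over all kernels. Take $B=\sigma=1$, and let $K$ consist of $q$ equal diagonal blocks of ones. Then $f=Kw$ takes a value $\beta_g$ on block $g$, with $\|\beta\|_1\le1$. The block means observe $\beta$ with noise variance $q/n$.

- **Risk.** Let $q=n^{1/3}$ and draw $\beta$ uniformly from $\{\pm1/q\}^q$. Each amplitude equals one standard deviation of the noise, so any estimator gets each sign wrong with probability at least $0.15$. Its average risk is at least $0.15\,n^{-2/3}$.
- **Rank.** Let $\beta_g=1/q$ for all $g$. An expansion with at most $q/2$ terms vanishes on half of the blocks and has error at least $1/(2q^2)$. Error $O(n^{-2/3})$ thus requires $\Omega(n^{1/3})$ landmarks in the worst case.
- **Fixed kernels.** Let $q=\sqrt n$ and let $\beta$ be a uniformly chosen signed coordinate vector, whose covariance is $\mathrm{Id}/q$. The average risk of an estimator linear in $y$ depends only on this covariance. It is therefore at least the Gaussian Bayes risk $(q+n/q)^{-1}=n^{-1/2}/2$.

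The last bound covers ridge regression with any Gram matrix and any regularization chosen without looking at $y$. This includes the full kernel, its Nyström approximations, and the uniform weights that Machart et al. (2011) use as a baseline.

## 5. Conclusion

The kernel learning problem of Machart et al. (2011) can be solved over all $n$ landmarks at the cost of $\tilde O(B/\epsilon)$ columns and in nearly linear memory. Up to logarithms, no algorithm uses fewer kernel evaluations, until $B/\epsilon$ reaches $n$ and the whole matrix can be read. The upper bound also holds for non-smooth losses and for kernel games.

Several questions remain. We have not optimized constants or logarithms, and we report no experiments. Theorem 3 concerns optimization, so it does not exclude a different estimator that attains the risk $n^{-2/3}$ with fewer than $n^{5/3}$ evaluations. Theorem 4 is limited to fixed designs. Finally, it would be useful to turn Proposition 3 into a bound on running time.

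## Appendix A. Standard Inequalities

**Lemma 1 (Three-point inequality).** *Let $h$ be a linear function plus a non-negative multiple of $\psi$. Let $a_i\in Z$ have positive simplex coordinates, and let $b_i>0$. If $z^+$ minimizes $h(z)+\sum_ib_iD(z,a_i)$ over $Z$, then for all $u\in Z$,*

$$h(z^+)-h(u)\le\sum_ib_i\big[D(u,a_i)-D(u,z^+)-D(z^+,a_i)\big].$$

*Proof.* Let $\omega$ be the function generating $D$. The simplex coordinates of $z^+$ are positive, so $\omega$ is differentiable there. Optimality gives $h(z^+)-h(u)\le\sum_ib_i\langle\nabla\omega(z^+)-\nabla\omega(a_i),u-z^+\rangle$. Each inner product equals the corresponding bracket. ∎

**Lemma 2 (Tail bounds).** *Suppose that $\mathbb Ee^{tY_i}\le e^{t^2v/2}$ for all real $t$ and all $i\le N$. Then*

$$\Pr\big(\max_i|Y_i|>t\big)\le2Ne^{-t^2/(2v)},\qquad\mathbb E\max_iY_i^2\le2v(1+\ln2N).$$

*A chi-square variable with $d$ degrees of freedom exceeds $2d+3t$ with probability at most $e^{-t}$.*

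*Proof.* The first claim combines Chernoff's bound with a union bound, and the second follows by integration. Laurent & Massart (2000, Lemma 1) prove the third with the smaller threshold $d+2\sqrt{dt}+2t$. ∎
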